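# The Optimal Number of Clients for Cross-Device Federated Minimax Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

In cross-device federated learning, a model is trained on a random sample from a huge population of devices. If a minimax loss satisfies the Polyak-Łojasiewicz (PL) condition in the dual variable, variance reduction finds an $\varepsilon$-stationary point with about $\varepsilon^{-3}$ clients. We determine how many clients are needed without this condition. Let $L$ be the smoothness of every local loss, $\Delta$ the initial duality gap, $\sigma^2\le L\Delta$ the gradient dissimilarity, and $m$ the dimension of the smaller player. When $m$ exceeds an absolute constant, the other player has polynomially large dimension, and $\varepsilon$ is small, the answer is
$$\Theta\big(mL\Delta\sigma^2/\varepsilon^4\big),$$
with no logarithmic gap. The lower bound holds even if the server receives every sampled loss in full and has unlimited computation. Thus variance reduction, local updates and data reuse cannot recover the $\varepsilon^{-3}$ rate, even for a dual variable of constant dimension. The matching algorithm uses $O(L\Delta/\varepsilon^2)$ rounds. Its communication is exponential in $mL\Delta/\varepsilon^2$, and we prove that this is also unavoidable.

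## 1 Introduction

Adversarial training and generative adversarial networks (GANs) lead to minimax problems whose data often reside on mobile devices. Only a small part of such a population ever takes part in training. A basic measure of cost is therefore the number $N$ of clients that must be sampled.

Xie et al. (2021) proposed two algorithms for this setting. CD-MAGE uses minibatch gradient estimates and reduces the squared gradient norm at the rate $N^{-1/2}$. CD-MAGE+ exploits the smoothness of each client's loss and reaches about $N^{-2/3}$. Both analyses assume that the population loss is PL in the dual variable. The algorithms are also applied to robust network training and GANs, where that assumption is not known to hold, and lower bounds are left open. We ask what any protocol can achieve when their other assumptions are kept and PL is removed. There are three difficulties.

(i) **No potential function.** Without PL, the function $\max_y f(x,y)$ need not be smooth, and descent-ascent steps can cycle.

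(ii) **Selection bias.** An algorithm may search among exponentially many trajectories. Some will look stationary only because the sampled clients are atypical there.

(iii) **Unrestricted computation.** Oracle lower bounds hide information in places that an algorithm has not yet queried. A client knows its whole loss, so these arguments do not apply.

**Contribution.** (i) We give an algorithm, CD-SHOOT, whose client complexity has leading term $mL\Delta\sigma^2/\varepsilon^4$ and does not depend on the larger dimension (Theorem 1). (ii) Our main result is a matching lower bound for all protocols (Theorem 2). The optimal rate for the squared gradient norm is thus $\sigma\sqrt{mL\Delta/N}$. The exponent of CD-MAGE survives the removal of PL, at the price of a factor $\sqrt m$, and the exponent of CD-MAGE+ does not. (iii) Every protocol must upload $2^{\Omega(mL\Delta/\varepsilon^2)}$ bits, which matches the order of the exponent for CD-SHOOT (Theorem 3).

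**Notation.** Norms are Euclidean norms or the associated operator norms. We write $\Pi_r$ for projection onto the centered ball of radius $r$, and $(a)_+=\max\{a,0\}$. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 2 Related Work

**Minimax optimization.** For nonconvex-PL problems, see Yang et al. (2022) for upper bounds and Pan and Li (2026) for oracle lower bounds. Daskalakis, Skoulakis, and Zampetakis (2021) proved that nonconvex-nonconcave problems with coupled constraints are hard. Bernasconi and Castiglioni (2026) proved PPAD-hardness for product constraints. Bernasconi et al. (2026) proved a query lower bound of $2^{d^{\Omega(1)}}$ when both players have dimension $d$ and $\varepsilon=1/\mathrm{poly}(d)$.

The last two papers are the closest to our construction. We borrow their gate, which consists of copies of a fixed-point problem with different quadratic offsets, and their use of an inner and an outer hard problem. They do not study sample size, and their dual dimension grows with the hard instance. Our main new ingredient, Lemma 6, lets a dual variable of dimension $m$ support an instance of size $2^{\Omega(mL\Delta/\varepsilon^2)}$. Encoding a path in a vector field goes back to Hirsch, Papadimitriou, and Vavasis (1989), and in the Euclidean norm to Rubinstein (2016).

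**Federated learning.** Federated minimax methods under concavity or PL-type conditions include those of Deng and Mahdavi (2021) and Sharma et al. (2022). For minimization with smooth individual losses, $O(\varepsilon^{-3})$ samples suffice (Fang et al. 2018). The $\varepsilon^{-4}$ lower bound of Arjevani et al. (2023) concerns first-order algorithms and assumes smoothness only of the population loss. Our model, in which sampled losses are revealed completely, is the global oracle of Foster et al. (2019).

## 3 Problem Setting and Algorithm

We study
$$\min_{x\in\mathbb R^p}\max_{y\in\mathbb R^q}\ f(x,y):=\mathbb E_{i\sim\mathcal D}[f_i(x,y)],\tag{1}$$
where $f_i$ is the loss of client $i$ and clients are drawn independently from $\mathcal D$. A point $z=(x,y)$ is *$\varepsilon$-stationary* if $\|\nabla f(z)\|\le\varepsilon$. Let $m=\min\{p,q\}\ge1$. After exchanging the players and negating $f$ if necessary, we may take $q=m$.

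CD-SHOOT is a shooting method. It starts from many dual points and *descends in both variables*. The constants $L,\Delta,\sigma$ are defined in Section 4. With a sufficiently large absolute constant $A$, put
$$T=\lceil 64L\Delta/\varepsilon^2\rceil,\quad \eta=\frac{\varepsilon}{4L},\quad b=32\max\{\sigma^2/\varepsilon,\ \varepsilon\sqrt T\},\quad S=\lceil 64Amb/\varepsilon\rceil .$$
Let $\mathcal Y$ be a $(2^{-T}\eta/T)$-net of the ball of radius $T\eta$ in $\mathbb R^q$, with $|\mathcal Y|\le(1+2T^22^T)^m$. A client that receives a list of points returns $\Pi_b\nabla f_i(z)$ for each listed $z$.

**Algorithm 1: CD-SHOOT on the server.**

1. Set $z_0(v)=(0,v)$ for every $v\in\mathcal Y$.
2. **Descent phase.** For $t=0,\dots,T-1$:
   - Send the points $z_t(v)$ to $S$ fresh clients, and let $\hat g_t$ be the average reply.
   - Set $z_{t+1}(v)=z_t(v)-\eta\,\Pi_1\big(4\hat g_t(z_t(v))/\varepsilon\big)$.
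3. **Selection phase.** In $T$ more rounds of $S$ fresh clients, collect replies at all visited points.
4. Output a point whose average reply in the selection phase has the smallest norm.

## 4 Complexity Analysis

We use the following assumptions. The first two correspond to Assumptions 1 and 2 of Xie et al. (2021), and the third replaces PL. All proofs are in the Appendix.

**Assumption 1 (Bounded gradient dissimilarity).** For all $z$, $\mathbb E\nabla f_i(z)=\nabla f(z)$ and $\mathbb E\|\nabla f_i(z)-\nabla f(z)\|^2\le\sigma^2$.

**Assumption 2 (Lipschitz continuous gradient).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3 (Bounded initial gap).** $\sup_y f(0,y)-\inf_x f(x,0)\le\Delta$.

A protocol *solves* (1) if it outputs an $\varepsilon$-stationary point with probability at least $2/3$ for every $\mathcal D$ satisfying these assumptions.

### 4.1 Analysis of CD-SHOOT

Throughout this subsection, Assumptions 1–3 hold and $\varepsilon^2\le L\Delta$. The first lemma shows that a large relative error becomes less likely as the gradient grows.

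**Lemma 1.** Fix $z$ and put $\bar\gamma=\min\{\max\{\|\nabla f(z)\|,\varepsilon/2\},b\}$. The average reply $\hat g$ of $S'$ fresh clients satisfies
$$\Pr\big(\|\hat g-\Pi_b\nabla f(z)\|>\bar\gamma/8\big)\le2\exp\big(-S'\bar\gamma/(64b)\big).$$

The next lemma is a discrete form of the linking argument in the saddle point theorem (Rabinowitz 1986).

**Lemma 2.** For every realization of the clients, some $v\in\mathcal Y$ satisfies $f(z_0(v))-f(z_T(v))<2\Delta$.

The batches are too small to make all gradient estimates accurate. We instead control the total effect of the errors along each trajectory.

**Lemma 3.** With probability at least $5/6$, the trajectory of every $v\in\mathcal Y$ either visits an $(\varepsilon/2)$-stationary point or satisfies $f(z_0(v))-f(z_T(v))\ge2\Delta$.

**Theorem 1.** CD-SHOOT solves (1) in $O(L\Delta/\varepsilon^2)$ rounds with
$$N=O\left(\frac{mL\Delta\sigma^2}{\varepsilon^4}+\frac{m(L\Delta)^{3/2}}{\varepsilon^3}\right)$$
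clients. Each client uploads $2^{O(mL\Delta/\varepsilon^2)}$ vectors.

### 4.2 The Hard Instances

Let $V_0,V_2$ be sets of size $M$, and fix $v_0\in V_0$. A bijection $\tau:V_0\to V_2$ defines the matching
$$E_\tau=\{(\tau(v),v):v\in V_0\setminus\{v_0\}\}.$$
Its only unmatched vertex in $V_2$ is $\tau(v_0)$. We build a loss that is additive over the edges and whose stationary points reveal this vertex.

**Lemma 4.** There are absolute constants $c_0,C_0,J,T_0>0$ with the following property. For all integers $k\ge2$ and $T\ge T_0$, there exist a number $M\ge2^{c_0kT}$, dimensions $p_0\le C_0kT^2$ and $q_0\le C_0k$, functions $P$ and $(h_e)_{e\in V_2\times V_0}$ on $\mathbb R^{p_0}\times\mathbb R^{q_0}$, and lists $\mathcal L(x,y)\subseteq V_2$ of size at most $J$, such that:

1. $P$ is $C_0T$-smooth, $P(0,\cdot)\le C_0$, and $P(\cdot,0)\ge0$.
2. For every matching $E$ and all $|c_e|\le1$, the function $\sum_{e\in E}c_eh_e$ and its first two derivatives are bounded by $C_0$.
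3. For every $\tau$, if $\Psi_\tau:=P+\sum_{e\in E_\tau}h_e$ satisfies $\|\nabla\Psi_\tau(x,y)\|\le c_0$, then $\tau(v_0)\in\mathcal L(x,y)$.

**Remark 1.** All the large curvature is in $P$, which does not depend on $\tau$. The unknown part can therefore be multiplied by a factor of order $T$ on a few clients while every client remains $O(T)$-smooth. This is why smoothness of the individual losses does not help.

### 4.3 Lower Bounds

The next two theorems assume, for suitable absolute constants $m_0,c,C$, that
$$m\ge m_0,\qquad \varepsilon^2\le c\min\{\sigma^2,L\Delta\},\qquad \max\{p,q\}\ge Cm(L\Delta/\varepsilon^2)^2.\tag{2}$$

**Theorem 2.** Assume (2). Suppose that a protocol solves (1) and that its output is an arbitrary randomized function of the complete losses of $N$ sampled clients. Then
$$N=\Omega\left(\frac{mL\Delta\min\{\sigma^2,L\Delta\}}{\varepsilon^4}\right).$$

Theorems 1 and 2 together give the optimal rate.

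**Corollary 1.** Assume (2), $\sigma^2\le L\Delta$, and $\varepsilon\le\sigma^2/\sqrt{L\Delta}$. The optimal number of clients is $\Theta(mL\Delta\sigma^2/\varepsilon^4)$.

**Remark 2.** Under PL, stationary points of $f$ and of $\max_yf(\cdot,y)$ can be converted into one another (Yang et al. 2022), so the exponents can be compared with those of Xie et al. (2021). Fix $L,\Delta,\sigma$ and $m=m_0$. About $\varepsilon^{-3}$ clients suffice for any fixed PL constant, whereas order $\varepsilon^{-4}$ clients are necessary without PL.

**Theorem 3.** Assume (2). Every protocol that solves (1) uploads $2^{\Omega(mL\Delta/\varepsilon^2)}$ bits in the worst case. This holds with unlimited local computation, free downlink communication, and a population containing only an absolute constant number of distinct losses.

## 5 Conclusion

Without PL, the optimal number of clients in the regime of Corollary 1 is $\Theta(mL\Delta\sigma^2/\varepsilon^4)$, and the required communication is exponential in $mL\Delta/\varepsilon^2$. A structural assumption is therefore needed both for efficient communication and for the statistical benefit of variance reduction. The constant $m_0$ is large and we have not optimized it. The exact rate remains open here for $m<m_0$, for intermediate values of the larger dimension, and in its dependence on $\sigma$ when $\sigma^2\gg L\Delta$.

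# Appendix

## A Deferred Proofs

### A.1 Proofs of the results in Section 4.1

**Proof of Lemma 1.** Write $g=\nabla f(z)$ and $X=\nabla f_i(z)$. If $\|g\|\le b/2$, then
$$\|\mathbb E\Pi_bX-\Pi_bg\|\le\mathbb E(\|X-g\|-b/2)_+\le\sigma^2/(2b)\le\varepsilon/64.$$
Otherwise this bias is at most $\sigma\le b/32$. In both cases it is at most $r:=\bar\gamma/16$.

The centered replies have norm at most $2b$ and variance at most $\sigma^2\le br$. By the Hilbert-space Bernstein inequality (Pinelis 1994), their average has norm exceeding $r$ with probability at most
$$2\exp\big(-S'r^2/(2\sigma^2+4br/3)\big)\le2\exp\big(-S'r/(4b)\big).\qquad\square$$

**Proof of Lemma 2.** Once the clients are fixed, each update is a globally defined $2$-Lipschitz map that moves points by at most $\eta$. Thus $z_T(v)=(x_T(v),y_T(v))$ is defined for every $v$. The map $v\mapsto v-y_T(v)$ sends the ball of radius $T\eta$ continuously into itself. Brouwer's theorem gives $v^*$ with $y_T(v^*)=0$.

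The nearest $v\in\mathcal Y$ satisfies $\|z_T(v)-z_T(v^*)\|\le\eta/T$. Smoothness and Assumption 3 give $\|\nabla f(0)\|^2\le2L\Delta$, so $\|\nabla f\|\le T\varepsilon$ on the ball of radius $2T\eta$. Consequently
$$f(z_T(v))\ge\inf_xf(x,0)-\varepsilon\eta\ge f(z_0(v))-5\Delta/4.\qquad\square$$

**Proof of Lemma 3.** Fix $v$. Put $\gamma_t=\|\nabla f(z_t(v))\|$, define $\bar\gamma_t$ as in Lemma 1, and let $I_t$ indicate the error event of that lemma in round $t$. Given the past, $\Pr(I_t=1)\le2e^{-Am\bar\gamma_t/\varepsilon}$. The conditional expectation of $\exp(Am\bar\gamma_tI_t/\varepsilon)$ is therefore at most $3$, and
$$\Pr\Big(\sum_{t<T}\bar\gamma_tI_t>\varepsilon T/64\Big)\le3^Te^{-AmT/64}.$$
For large $A$, with probability at least $5/6$ this event occurs for no $v\in\mathcal Y$.

In that case, consider a trajectory with all $\gamma_t>\varepsilon/2$. If $I_t=0$, the step has length $\eta$, and its angle with $-\nabla f$ has cosine at least $0.99$. Also $L\eta^2/2\le\eta\gamma_t/4$. For either value of $I_t$,
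$$f(z_{t+1})-f(z_t)\le-\eta\gamma_t/2+2\eta\gamma_tI_t.\tag{3}$$
With $\gamma^*=\max_{t<T}\gamma_t$, we have
$$\sum_t\gamma_tI_t\le(\varepsilon T/64)\max\{1,\gamma^*/b\}.$$
We claim that this is at most $\frac18\sum_t\gamma_t$. If $\gamma^*\le b$, use $\sum_t\gamma_t\ge\varepsilon T/2$. Otherwise, recall that $b\ge32\varepsilon\sqrt T$ and $|\gamma_{t+1}-\gamma_t|\le\varepsilon/4$. At least $\sqrt T$ indices then have $\gamma_t\ge\gamma^*/2$, while $\varepsilon T\gamma^*/(64b)\le\gamma^*\sqrt T/2048$. This proves the claim.

Summing (3) gives a decrease of at least $\frac\eta4\sum_t\gamma_t\ge T\varepsilon^2/(32L)\ge2\Delta$. $\square$

**Proof of Theorem 1.** By Lemmas 2 and 3, an $(\varepsilon/2)$-stationary point is visited with probability at least $5/6$. Apply Lemma 1 with $S'=ST$ to the $2^{O(mT)}$ visited points. Each error probability is at most $2e^{-AmT/2}$, so with probability at least $5/6$ no error occurs. Then an $(\varepsilon/2)$-stationary point has estimated norm at most $9\varepsilon/16$. Any point with gradient norm above $\varepsilon$ has estimated norm at least $7\varepsilon/8$. The output is therefore $\varepsilon$-stationary, and $N=2ST$ has the stated order. $\square$

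### A.2 Proofs of the results in Section 4.2

We first encode $E_\tau$ in a vector field whose approximate zeros reveal $\tau(v_0)$. This field is not a gradient, but it is a combination of ten gradients with variable coefficients. We then build gates that supply those coefficients. The gates use a second copy of the field, with low dimension and exponentially fine detail.

Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Put
$$\omega(r)=1-\chi(r+1),\qquad I(r)=\int_{-\infty}^r\omega(s-2)\,ds,\qquad \psi_r(\lambda)=\chi(\|\lambda\|^2/r^2)\lambda.$$
Thus $\omega$ rises from $0$ to $1$ on $[0,1]$, and $\|D\psi_r\|\le C$ for all $r$. Our cutoffs are scalar functions of norms and inner products, so their derivative bounds do not depend on the dimension.

#### A field that encodes a path

In this subsection $z=(z_0,z_1,z_2)\in(\mathbb R^k)^3$, with block indices modulo $3$. Let $R\ge20$. A maximal $(10/R)$-separated subset of the unit sphere of $\mathbb R^k$ has at least $(R/10)^{k-1}$ points, as is seen by projecting to the unit ball of $\mathbb R^{k-1}$. Let $V_j$ be a copy in block $j$ of $M$ such points.

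Join corresponding vertices by edges $V_0\to V_1\to V_2$, and add the *hidden edges* $E_\tau$. An edge has *type $j$* if its tail lies in $V_j$. Every vertex except $v_0$ has one incoming edge. Every vertex except $\tau(v_0)$ has one outgoing edge.

For $v\in V_j$, put
$$\chi_v(z)=\chi\big(\|z_j\|^2-\langle z,v\rangle^2\big)\,\chi(-\langle z,v\rangle).$$
Let $\mathcal C_v$ be the set where both arguments of $\chi$ are at most $2$. On $\mathcal C_v$, the vector $z_j$ is within $\sqrt6$ of the ray through $v$. A point within distance $r$ of two different rays has norm at most $rR/5$. Hence
$$z\in\mathcal C_v\cap\mathcal C_{v'},\quad v\ne v'\in V_j\quad\Longrightarrow\quad\|z_j\|<R/2.\tag{4}$$
If $\|z_2\|\ge R/2$ and $z\in\mathcal C_v$ for some $v\in V_2$, define $\mathrm{dec}(z)=v$. Elsewhere give $\mathrm{dec}$ a fixed value.

For an edge $e=(a,b)$, define
$$\phi_e^-=\chi_a\chi_b\,(2+\langle z,a\rangle),\qquad \phi_e^+=\chi_a\chi_b\,(2+\langle z,b\rangle),$$
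$$\phi_e^0=\chi_a\chi_b\,\big(I(\langle z,a\rangle)+I(\langle z,b\rangle)\big).$$
With $\chi_{(i)}=\chi(\|z\|/R-i+1)$, put
$$\kappa_*=\chi_{(1)},\quad\kappa_-=\chi_{(2)}-\chi_{(1)},\quad\kappa_0=\chi_{(3)}-\chi_{(2)},\quad\kappa_+=\chi_{(4)}-\chi_{(3)}.$$
These are nonnegative and sum to $1$ for $\|z\|\le4R$. They are supported where $\|z\|/R$ lies in $[0,2]$, $[1,3]$, $[2,4]$ and $[3,5]$, respectively. Set $F(z)=z-H(z)$, where
$$\frac{H}{10R}=\kappa_*\chi_{v_0}\chi(\|z_1\|^2)\chi(\|z_2\|^2)\,v_0+\sum_j\sum_{e\text{ of type }j}\chi(\|z_{j+2}\|^2)\sum_{\bullet\in\{-,0,+\}}\kappa_\bullet\nabla\phi_e^\bullet .$$

**Lemma 5.** If $\|F(z)\|<1$, then $\mathrm{dec}(z)=\tau(v_0)$.

*Proof.* If $\|z\|\ge5R$, then $F(z)=z$, which is impossible. If $\|z\|\le R$, then $H$ is a nonnegative multiple of $v_0$. The hypothesis forces all cutoffs in that term to equal $1$, so $\|H\|=10R$, again impossible. Thus $R<\|z\|<5R$ and
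$$R-1<\|H\|<5R+1.\tag{5}$$

Call an edge $(a,b)$ of type $j$ *active* if $z\in\mathcal C_a\cap\mathcal C_b$ and $\|z_{j+2}\|^2\le2$. Call the start active if $z\in\mathcal C_{v_0}$, $\|z_1\|^2,\|z_2\|^2\le2$ and $\|z\|\le2R$. Inactive terms vanish.

By (4), at most one edge of each type is active. If two types are active, two blocks have squared norm at most $2$, and (4) shows that the edges share their vertex in the remaining block. Three types cannot be active. Similarly, if the start is active, only the edge leaving $v_0$ can be active.

Each block therefore contains at most one vertex $v$ involved in an active term. In that block, $H_j=\alpha v-\alpha'(z_j-\langle z,v\rangle v)$ with $\alpha,\alpha'\ge0$. This holds because $\chi'\le0$ and the last factors of the $\phi_e^\bullet$ are nonnegative and nondecreasing on their supports. So $\|F\|<1$ gives $\|z_j-\langle z,v\rangle v\|<1$ and $\langle z,v\rangle>-1$, and $\chi_v\equiv1$ near $z$. An active edge thus contributes to $H$ exactly
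$$10R\,\chi(\|z_{j+2}\|^2)\Big[\big(\kappa_-+\kappa_0I'(\langle z,a\rangle)\big)a+\big(\kappa_++\kappa_0I'(\langle z,b\rangle)\big)b\Big].$$
We repeatedly use that $H_j=0$ implies $\|z_j\|<1$. By (5), something is active, which leaves three cases.

*The start is active.* Then $\kappa_0=\kappa_+=0$, so $H$ is parallel to $v_0$. The other blocks have norm below $1$. The edge leaving $v_0$ is then active with all cutoffs equal to $1$, and $\|H\|=10R(\kappa_*+\kappa_-)=10R$. This contradicts (5).

*Only one edge $(a,b)$ is active.* Its third-block cutoff equals $1$.

- If $2R\le\|z\|\le4R$, one of the two values of $I'$ is $1$. Then $\|H\|\ge10R/\sqrt2$, contradicting (5).
- If $\|z\|<2R$, then $H$ is parallel to $a$. The edge entering $a$, or the start if $a=v_0$, would also be active.
- If $\|z\|>4R$, then $H$ is parallel to $b$, so any edge leaving $b$ would be active. Hence $b=\tau(v_0)=\mathrm{dec}(z)$.

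*Two edges $(a,v)$ and $(v,b)$ are active.* Let $\vartheta$ and $\vartheta'$ be the cutoffs of the squared norms of the blocks of $b$ and $a$, respectively. Both blocks have norm at most $\sqrt2$, so
$$\frac H{10R}=\vartheta\kappa_-a+\big[\vartheta(\kappa_0+\kappa_+)+\vartheta'(\kappa_-+\kappa_0)\big]v+\vartheta'\kappa_+b.$$
Suppose $\|z\|\ge3R$. Then $\kappa_-=0$, so $\vartheta'=1$, and the block of $b$ gives $10R\kappa_+<3$. For $\|z\|\le4R$ we obtain $\|H\|\ge10R/\sqrt2$. For $\|z\|>4R$ we obtain $\|H\|<6$. Both contradict (5). If $\|z\|\le3R$, then likewise $\vartheta=1$ and $10R\kappa_-<3$. The same two contradictions arise for $\|z\|\ge2R$ and $\|z\|<2R$. $\square$

#### The outer and inner fields

Fix a small absolute constant $c_1>0$ and put $M=2^{(k-1)\lfloor c_1T\rfloor}$. We realize the same graph twice.

The *outer field* $\bar F$ has $R=20$ and block dimension $\bar k=1+\log_2M$. Write $\bar v$ for its copy of a vertex $v$. It has the form
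$$\bar F(z)=z-\sum_{l=1}^{10}\alpha_l(z)\nabla\varphi_l(z).\tag{6}$$
For each of the nine pairs $(j,\bullet)$, take $\alpha_l=\kappa_\bullet\chi(\|z_{j+2}\|^2)$ and
$$\varphi_l=10R\,\chi\Big(\frac{\|z\|}{6R}\Big)\,\omega\Big(\|z_j\|^2+\|z_{j+1}\|^2-\frac{R^2}2\Big)\sum_{e\text{ of type }j}\phi_e^\bullet.$$
The added cutoffs equal $1$ near the support of $\alpha_l$. For the start term, let $\alpha_l$ be its scalar coefficient and take $\varphi_l=10R\chi(\|z\|/(6R))\langle z,\bar v_0\rangle$.

By (4), at most one edge of a matching contributes to $\varphi_l$ near any point. Thus $\alpha_l$, $\varphi_l$ and their first two derivatives are bounded by $C$. The functions $\alpha_l\in[0,1]$ do not depend on $\tau$.

The *inner field* has block dimension $k$ and $R=10\cdot2^{\lfloor c_1T\rfloor}$. From now on, $R$ denotes this value. Let $F_E$ be the inner field with hidden edge set $E$, and normalize it as
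$$\hat F_E(\theta)=\max\{1,\|\theta\|\}\,\Pi_1F_E(5R\theta).$$
Then $\hat F_E(\theta)=\theta$ for $\|\theta\|\ge1$. The terms of distinct hidden edges in a matching have disjoint supports by (4), so
$$\hat F_{E_\tau}=\hat F_\emptyset+\sum_{e\in E_\tau}(\hat F_{\{e\}}-\hat F_\emptyset).\tag{7}$$

We next evaluate this rapidly varying field through a slowly varying lookup table. For $v\in V_j$ with $j\in\{0,2\}$, let $\mathcal C'_v=\mathcal C_v\cap\{\|z_j\|\ge0.7R\}$, and define
$$\varrho_v(\theta)=\big(1-4\operatorname{dist}(5R\theta,\mathcal C'_v)\big)_+,\qquad \mathrm{ad}(\theta)=\sum_v\varrho_v(\theta)\bar v.$$
The ray estimate preceding (4) shows that the sets $\mathcal C'_v$ of one layer are more than $1/2$ apart. So at most one $\varrho_v$ per layer is positive. Wherever $\hat F_{\{(a,b)\}}\ne\hat F_\emptyset$, the point $z=5R\theta$ lies in $\mathcal C_a\cap\mathcal C_b$ and has $\|z_0\|^2+\|z_2\|^2\ge R^2-2$. Hence $\varrho_a=1$ or $\varrho_b=1$ there.

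For $u,w\in\mathbb R^{3\bar k}$, put $\beta_v(u)=\chi(100\|u_j-\bar v\|^2)$ and
$$\Lambda(u)=\sum_{(a,b)\in E_\tau}\big(\beta_a(u)\bar b+\beta_b(u)\bar a\big),$$
$$\rho_{(a,b)}(\theta,w)=1-\big(1-\varrho_a(\theta)\beta_b(w)\big)\big(1-\varrho_b(\theta)\beta_a(w)\big),$$
$$\Gamma(\theta,w)=\hat F_\emptyset(\theta)-\theta+\sum_{e\in V_2\times V_0}\rho_e(\theta,w)\big(\hat F_{\{e\}}(\theta)-\hat F_\emptyset(\theta)\big).$$
The maps $\mathrm{ad}$ and $\Gamma$ do not depend on $\tau$, and $\Gamma=0$ for $\|\theta\|\ge1$. At most two of the $\rho_e$ are nonzero at any point. Thus $\Gamma$ and its first two $w$-derivatives are bounded by $C$, as are $\Lambda$ and its first two derivatives. The maps $\mathrm{ad}$, $\Gamma(\cdot,w)$ and $\hat F_{E_\tau}$ are $CR^C$-Lipschitz. We choose $c_1$ so that $CR^C\le e^{T/4}$ for large $T$.

The lookup is correct in the following sense:
$$\|u-\mathrm{ad}(\theta)\|\le\tfrac1{10},\quad\|w-\Lambda(u)\|\le\tfrac1{10}\quad\Longrightarrow\quad\theta+\Gamma(\theta,w)=\hat F_{E_\tau}(\theta).\tag{8}$$
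Indeed, the segment $[0,1]\bar v$ is more than $0.48$ away from every other outer vertex. Suppose $\varrho_v(\theta)>0$. In the layer of $v$, only $\beta_v(u)$ can then be positive. In the opposite layer, $\beta_{v'}(w)$ can be positive only for the partner $v'$ of $v$ in $E_\tau$. It equals $1$ for that partner if $\varrho_v(\theta)=1$. Hence $\rho_e=0$ for $e\notin E_\tau$, and $\rho_e=1$ for any $e\in E_\tau$ with a nonzero term in (7). This proves (8).

#### Reading a vector with exponential precision

For $\zeta=(\theta,t)\in\mathbb R^{3k}\times\mathbb R$, consider the metric
$$dt^2+(1+e^{2Tt})\|d\theta\|^2\tag{9}$$
on the cylinder $\{\|\theta\|\le R_1,\ |t|\le3\}$. Let $\mathcal M=\{\|\theta\|\le R_1,\ |t|\le2\}$. For $t\ge1/4$ the inner field is $O(1)$-Lipschitz in this metric. For $t\le0$ the metric is comparable to the Euclidean one. The next lemma simulates minimization over $\mathcal M$ by a Euclidean variable, using a penalty of curvature only $O(T)$.

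**Lemma 6.** Fix $B,R_1\ge1$ and $\delta\in(0,1/3)$. There are $K,T_1,C'$, depending only on these numbers, such that for all $k$ and all $T\ge T_1$ the following holds. There is a smooth map $\tilde X$ from $\mathcal M$ into a Euclidean space of dimension at most $C'kT^2$, with $\tilde X(0,0)=0$, that has this property.

Let $g$ be $B$-Lipschitz in (9), with $\partial_tg$ continuous. Given $\xi$, let $\mathcal Z$ be the set of minimizers over $\mathcal M$ of
$$g(\zeta)+\frac K{2T}\|T\xi-\tilde X(\zeta)\|^2.\tag{10}$$
Suppose that a probability measure $\mu$ on $\mathcal Z$ satisfies $K\|T\xi-\int\tilde X\,d\mu\|\le\delta$. Then:

1. $\mathcal Z$ has diameter at most $1/T$ in (9).
2. If $\mathcal Z$ avoids $t=2$, then $\int\partial_tg\,d\mu\ge-4\delta$. If it avoids $t=-2$, then $\int\partial_tg\,d\mu\le4\delta$.
3. If $t\le0$ on $\mathcal Z$ and $g$ is differentiable there, then $\int\langle\nabla_\theta g,\theta^*-\theta\rangle\,d\mu\ge-9\delta R_1$ for all $\|\theta^*\|\le R_1$.

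*Proof.* **Embedding.** Let $d$ be the distance of the hyperbolic metric $T^2(dt^2+e^{2Tt}\|d\theta\|^2)$. This is the upper half-space model with height $e^{-Tt}/T$, so
$$\cosh d(\zeta,\zeta')=\cosh\big(T(t-t')\big)+\tfrac12T^2e^{T(t+t')}\|\theta-\theta'\|^2.\tag{11}$$
Let $\mathsf k(\zeta)$ be Klein coordinates centered at $(0,0)$, and put $\iota=\bigoplus_{r\ge1}\mathsf k^{\otimes r}/\sqrt r$. In these coordinates,
$$\cosh d=\frac{1-\langle\mathsf k,\mathsf k'\rangle}{\sqrt{(1-\|\mathsf k\|^2)(1-\|\mathsf k'\|^2)}}.$$
Summing the series gives $\|\iota(\zeta)-\iota(\zeta')\|^2=2\log\cosh d$. This Hilbertian kernel is classical (Faraut and Harzallah 1974).

For large $T$, $\mathcal M$ lies in the hyperbolic ball $\mathcal B$ of radius $3T$ about $(0,0)$. A hyperbolic geodesic between points of $\mathcal M$ stays in $\mathcal B$ and in the cylinder. Its $\theta$-coordinate moves monotonically along a segment, so its length in (9)$\,$is at most $d/T+\|\theta-\theta'\|$.

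Let $\mathcal T$ consist of the unit tangent vectors of $\iota$ over $\mathcal B$ and the chords $(\iota(\zeta)-\iota(\zeta'))/\sqrt{12T}$ with $\zeta,\zeta'\in\mathcal B$. It lies in the unit ball. It is also the union of two $e^{CT}$-Lipschitz images of bounded sets of dimension $O(k)$. By Dudley's bound, its Gaussian width is $O(\sqrt{kT})$.

Truncate the series so that $\mathcal T$ is approximated uniformly. For an $n'$-row standard Gaussian matrix $G$ and a bounded set $\mathcal S$, the matrix deviation inequality (Vershynin 2018, Theorem 9.1.1) states that
$$\mathbb E\sup_{a\in\mathcal S}\big|\|Ga\|-\sqrt{n'}\|a\|\big|\le C\,\mathbb E\sup_{a\in\mathcal S}|\langle\mathsf g,a\rangle|,$$
where $\mathsf g$ is standard Gaussian. Apply it to $\mathcal T\pm\mathcal T$ and polarize. We obtain a linear map $U$ into dimension $O(kT^2K^2/\delta^2)$ that changes inner products on $\mathcal T$ by at most $\delta/(K\sqrt{12T})$.

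Put $X=(T\theta,\iota)$, $\tilde X=(T\theta,U\iota)$, and
$$D(\zeta,\zeta')=\tfrac12\|X(\zeta)-X(\zeta')\|^2=\tfrac12T^2\|\theta-\theta'\|^2+\log\cosh d.$$
Expand (10) about the mean of $\tilde X$. Up to an additive constant it equals
$$g(\zeta)+\frac KT\int D(\zeta,\zeta')\,d\mu(\zeta')+\mathrm{err}(\zeta),\tag{12}$$
where $\mathrm{err}$ is $3\delta$-Lipschitz in (9) along paths in $\mathcal B$. The hypothesis on $\xi$ accounts for $2\delta$, and the distortion of $U$ for $\delta$. From (11),
$$\frac{\partial_tD}T=1-\frac{e^{T(t'-t)}}{\cosh d},\qquad\frac{\nabla_\theta D}T=T\,\varpi\,(\theta-\theta'),\qquad \varpi:=1+\frac{e^{T(t+t')}}{\cosh d}.\tag{13}$$

**Two first-order conditions.** Let $\zeta_1\in\mathcal Z$ have the largest $t$-coordinate $t_1$. Decreasing $t_1$ cannot decrease (12), so
$$\int\big(1-1/\cosh d(\zeta_1,\zeta')\big)\,d\mu(\zeta')\le(B+1)/K.\tag{14}$$
If $t_1=-2$ this move is unavailable, but (14) then follows from (11) for large $T$.

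Next let $\bar\theta=\int\theta\,d\mu$ and $\varsigma^2=\int\|\theta-\bar\theta\|^2d\mu$. Move each point in the direction $\bar\theta-\theta$ and average the first-order conditions. Symmetry of $\varpi$ gives
$$KT\varsigma^2\min_{\mathcal Z\times\mathcal Z}\varpi\le\frac{KT}2\iint\varpi\|\theta-\theta'\|^2\,d\mu\,d\mu\le(B+1)\,\varsigma\sqrt{1+e^{2Tt_1}}.\tag{15}$$

**Concentration.** Fix a small absolute $\beta>0$. For $K$ large in terms of $B$, some subset of $\mathcal Z$ of mass at least $1-\beta$ has image under $X$ of diameter at most $\beta$. Indeed, (14) and Markov's inequality put almost all the mass at a small hyperbolic distance from $\zeta_1$. If $t_1>0$, then (11) also controls $T\|\theta-\theta_1\|$ on that set. If $t_1\le0$, then (15) gives $T\varsigma\le\sqrt2(B+1)/K$, and Chebyshev's inequality applies.

Choose $\zeta_0$ in this subset. Let $\zeta_2\in\mathcal Z$ maximize $\ell=\|X(\zeta_2)-X(\zeta_0)\|$. The mean of $X$ is within $\beta(1+\ell)$ of $X(\zeta_0)$. Both points minimize (12), and $d+T\|\theta_2-\theta_0\|\le C(\ell+\ell^2)$. Therefore
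$$\frac{\ell^2}2-\beta\ell(1+\ell)\le\int\big(D(\zeta_2,\cdot)-D(\zeta_0,\cdot)\big)d\mu\le\frac{CB}K(\ell+\ell^2).$$
For small $\beta$ and large $K$, this makes $\ell$ so small that $d+T\|\theta-\theta'\|\le1$ throughout $\mathcal Z$. This proves part 1.

**Averaged derivatives.** We now have $\min\varpi\ge c(1+e^{2Tt_1})$, so (15) yields $T\varsigma e^{Tt_1}\le CB/K$. Symmetrizing (13),
$$0\le\frac KT\iint\partial_tD=K\iint\Big(1-\frac{\cosh(T(t-t'))}{\cosh d}\Big)\le KT^2e^{2Tt_1}\varsigma^2\le\frac{CB^2}K.$$
Take $K$ large enough that this is at most $\delta$. Averaging the first-order conditions of (12) in a feasible vertical direction proves part 2.

For part 3, average them in the directions $\theta^*-\theta$. The contribution of $D$ is nonpositive by symmetry. The contribution of $\mathrm{err}$ is at most $3\delta\cdot2\sqrt2R_1\le9\delta R_1$. $\square$

#### A cell

A *cell* has a dual variable $\lambda\in\mathbb R^{3k}$, primal variables $\xi,u,w$, and a control $s\in[0,1]$. Put $\mathsf a(t)=\omega(4t-1)$ and
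$$g(\zeta)=\langle\psi_3(\lambda),\theta\rangle+\mathsf a(t)\langle\psi_1(\lambda),\Gamma(\theta,w)\rangle+\frac{K_1}2(t-2s+1)^2+\frac{K_1}2\|u-\mathsf a(t)\,\mathrm{ad}(\theta)\|^2,$$
$$W=\min_{\zeta\in\mathcal M}\Big\{g(\zeta)+\frac K{2T}\|T\xi-\tilde X(\zeta)\|^2\Big\}+\frac{K_1}2\|w\|^2-\frac{K_2}2(\|\lambda\|-2)_+^2.$$
The function $W$ does not depend on $\tau$. For $e=(a,b)$ and a large absolute constant $r_0$, define
$$Y_e=K_1\Big[\tfrac12\beta_a(u)^2+\tfrac12\beta_b(u)^2-\big\langle\psi_{r_0}(w),\beta_a(u)\bar b+\beta_b(u)\bar a\big\rangle\Big].$$
For $\|w\|\le r_0$,
$$\frac{K_1}2\|w\|^2+\sum_{e\in E_\tau}Y_e=\frac{K_1}2\|w-\Lambda(u)\|^2.\tag{16}$$

An *averaged gradient* of an expression containing $W$ is obtained by differentiating with $\zeta$ fixed and integrating against a probability measure $\mu$ on the set $\mathcal Z$ of minimizers.

**Lemma 7.** There is an absolute constant $C_*$ with the following property. For every integer $n\ge1$ and every $\delta\in(0,1/10)$, the constants $R_1,K,K_1$ and $K_2>2n$ can be chosen independently of $k,T,\tau$ so that the following holds for all sufficiently large $T$.

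Let $|o|\le2n$. Suppose that an averaged gradient of
$$W+\sum_{e\in E_\tau}Y_e+\frac o2\|\lambda\|^2$$
in $(\lambda,\xi,u,w)$ has norm at most $\delta$. Let $G_s$ be the corresponding averaged derivative in $s$. Then:

- (a) If $s=0$, then $\|\lambda\|\le18\delta$.
- (b) If $s=1$, $\|\lambda\|\le1$ and $|o|\le1/2$, then $\mathrm{dec}(5R\theta)=\tau(v_0)$ for every $(\theta,t)\in\mathcal Z$.
- (c) $|G_s|\le C_*\big(\delta+1/\max\{1,|o|\}\big)$.

*Proof.* Take $R_1=14n$. If $\|\lambda\|>3$, the averaged derivative in the direction $\lambda/\|\lambda\|$ is at most $-K_2\|\lambda\|/3+2n\|\lambda\|+CR_1$. Taking $K_2$ large therefore ensures $\|\lambda\|\le3$.

Let $Q=\|\psi_1(\lambda)\|$ if some minimizer has $\|\theta\|<1$, and $Q=0$ otherwise. Then $Q\le\sqrt2$. The equation in $w$ gives
$$K_1\|w-D\psi_{r_0}(w)^\top\Lambda(u)\|\le C(Q+\delta).$$
For $K_1\ge1$, this bounds $\|w\|$ by a constant independent of $r_0$. Choose $r_0$ larger than that constant. By (16), the equations in $w$ and $u$ now give
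$$K_1\|w-\Lambda(u)\|+K_1\Big\|u-\int\mathsf a\cdot\mathrm{ad}\,d\mu\Big\|\le C(Q+\delta).\tag{17}$$

In particular $u$ is bounded. Since $\mathsf a$ vanishes for $t\le1/4$, the function $g$ is $CK_1$-Lipschitz in (9). Choose $K$ by Lemma 6. The equation in $\xi$ is exactly the hypothesis of that lemma. By part 1, $\mathsf a\cdot\mathrm{ad}$ varies by $O(1/T)$ on $\mathcal Z$. For large $T$, every minimizer therefore satisfies
$$K_1\|u-\mathsf a(t)\mathrm{ad}(\theta)\|\le C(Q+\delta),\qquad|\partial_tg-K_1(t-2s+1)|\le C(Q+\delta).\tag{18}$$
The constants $C$ in (17) and (18) do not depend on $K_1$ or $n$. We take $K_1$ to be a large absolute constant.

If $\mathcal Z$ met $t=2$, then $\partial_tg\ge K_1/2$ on $\mathcal Z$, contradicting part 2 of Lemma 6. The boundary $t=-2$ is excluded in the same way. Both inequalities of part 2 therefore hold, and (18) gives
$$|G_s|=2K_1\Big|\int(t-2s+1)\,d\mu\Big|\le C(Q+\delta).\tag{19}$$
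By our choice of $K_1$, every minimizer satisfies
$$|t-2s+1|\le\tfrac14,\qquad\|w-\Lambda(u)\|\le\tfrac1{10},\qquad\|u-\mathsf a(t)\mathrm{ad}(\theta)\|\le\tfrac1{10}.$$

For (c), suppose $Q\ne0$. Then $\|\lambda\|\le\sqrt2$, and $\|\theta\|\le2$ on $\mathcal Z$. The equation in $\lambda$ gives $|o|\|\lambda\|\le C$. Thus $Q\le C/\max\{1,|o|\}$ in all cases, and (19) proves (c).

For (a), we have $t\le-3/4$ and $\nabla_\theta g=\lambda$ on $\mathcal Z$. Part 3 of Lemma 6 gives
$$\langle\lambda,\bar\theta\rangle\le-R_1\|\lambda\|+9\delta R_1.$$
The equation in $\lambda$ gives
$$\langle\lambda,\bar\theta\rangle\ge-|o|\|\lambda\|^2-\delta\|\lambda\|\ge-7n\|\lambda\|.$$
Together these imply $\|\lambda\|\le18\delta$.

For (b), we have $\mathsf a=1$ on $\mathcal Z$, so (8) applies. The equation in $\lambda$ becomes
$$\Big\|\int\hat F_{E_\tau}(\theta)\,d\mu+o\lambda\Big\|\le\delta.$$
The mean of $\hat F_{E_\tau}$ thus has norm at most $0.6$, and this field varies by $O(1/T)$ on $\mathcal Z$. Hence $\|\hat F_{E_\tau}\|<1$ on $\mathcal Z$, and Lemma 5 applies. $\square$

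#### Proof of Lemma 4

Let $n_1,\nu,n$ be positive integers, to be fixed below. Introduce an outer primal variable $z\in\mathbb R^{3\bar k}$. For each pair $\gamma=(l,j)$ with $1\le l\le10$ and $0\le j<n_1$, introduce a *gate* consisting of $2n+1$ cells, indexed by $i=-n,\dots,n$. Its common control and its output are
$$s_\gamma=\omega(n_1\alpha_l(z)-j),\qquad r_\gamma=\omega\Big(2\sum_i\|\lambda_{\gamma i}\|^2-1\Big).$$
Let $y$ collect all the $\lambda_{\gamma i}$, and let $x$ collect all other variables. Consider
$$\frac\nu2\|z\|^2-\frac\nu{n_1}\sum_{\gamma=(l,j)}r_\gamma\varphi_l(z)+\sum_{\gamma,i}\Big(W_{\gamma i}+\sum_{e\in E_\tau}Y_{e,\gamma i}+\frac i2\|\lambda_{\gamma i}\|^2\Big).\tag{20}$$
The offsets $\frac i2\|\lambda_{\gamma i}\|^2$ follow Bernasconi and Castiglioni (2026).

Write (20) as $P^\circ+\sum_{e\in E_\tau}h_e$. Here $h_e$ collects the terms $Y_e$ and the terms of the $\varphi_l$ that belong to the hidden edge $e$. Then $P^\circ$ does not depend on $\tau$. Define $\mathcal L^\circ(x,y)$ to contain the outer decoding of $z$ and, for each cell, the inner decoding of its lexicographically first minimizer.

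**Stationary points reveal $\tau(v_0)$.** Suppose that an averaged gradient of (20) has norm at most $\delta:=1/(100n)$, but $\tau(v_0)\notin\mathcal L^\circ(x,y)$.

The second term of (20) has $\lambda_{\gamma i}$-gradient $-c_\gamma\lambda_{\gamma i}$, where $|c_\gamma|\le C\nu$ and $c_\gamma$ does not depend on $i$. Set $n=\lceil C\nu\rceil$. Lemma 7 then applies to every cell with $o=i-c_\gamma$.

If $s_\gamma=0$, part (a) gives $\sum_i\|\lambda_{\gamma i}\|^2\le1/2$, so $r_\gamma=0$. If $s_\gamma=1$, choose $i$ with $|i-c_\gamma|\le1/2$. Part (b) forces $\|\lambda_{\gamma i}\|>1$, so $r_\gamma=1$. For each $l$, at most one control is fractional. Consequently
$$\Big|\frac1{n_1}\sum_jr_{(l,j)}-\alpha_l(z)\Big|\le\frac1{n_1}.$$

By part (c), the averaged derivatives in the control of one gate sum in absolute value to at most $C\log(n+2)$. There are $10n_1$ gates, and $\|\nabla s_\gamma\|\le Cn_1$. The equation in $z$ and (6) yield
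$$\|\bar F(z)\|\le\frac C{n_1}+\frac{\delta+Cn_1^2\log(n+2)}\nu.$$
Choose $n_1$, and then $\nu$, as absolute constants that make the right side less than $1$. Lemma 5 puts $\tau(v_0)$ in $\mathcal L^\circ(x,y)$, a contradiction.

**Size and regularity.** All parameters other than $k$ and $T$ are now absolute constants. The number of cells is constant, which gives the stated bounds on the dimensions and the list size. Near any point, only boundedly many $h_e$ from a matching are nonzero, and each has bounded value, gradient and Hessian. This proves part 2.

At $y=0$ we have $P^\circ\ge0$. Choosing $\zeta=(0,0)$ in every cell and using $K_2>n$ gives $P^\circ(x,y)\le C+CT\|x\|^2$. Moreover, $P^\circ$ is a minimum, over a compact set, of uniformly $CT$-smooth functions.

**Smoothing.** For a large absolute $C_1$, the function $P^\circ-\frac{C_1T}4\|\cdot\|^2$ is concave. As in Lasry and Lions (1986), define
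$$P(\mathsf z)=\max_{\mathsf z'}\Big\{P^\circ(\mathsf z')-\frac{C_1T}2\|\mathsf z'-\mathsf z\|^2\Big\},\qquad\mathsf z=(x,y).$$
We use the standard properties of the Moreau envelope of the weakly convex function $-P^\circ$. The maximizer $\mathsf z'$ is unique, $P$ is $C_1T$-smooth, and $\nabla P(\mathsf z)=C_1T(\mathsf z'-\mathsf z)$ is a supergradient of $P^\circ$ at $\mathsf z'$. By Danskin's theorem, such a supergradient is an averaged gradient. The bounds on $P^\circ$ give part 1.

Put $\mathcal L(\mathsf z)=\mathcal L^\circ(\mathsf z')$, which does not depend on $\tau$. If $\|\nabla\Psi_\tau(\mathsf z)\|\le\delta/2$, then part 2 gives $\|\nabla P(\mathsf z)\|\le C$, so $\|\mathsf z'-\mathsf z\|\le C/T$. Using part 2 again, (20) has an averaged gradient at $\mathsf z'$ of norm at most $\delta/2+C/T\le\delta$. Hence $\tau(v_0)\in\mathcal L(\mathsf z)$. This proves part 3 with $c_0=\min\{\delta/2,c_1/4\}$. $\square$

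### A.3 Proofs of the results in Section 4.3

Apply Lemma 4 with $k=\lfloor m/C_0\rfloor$ and $T=\lfloor c'L\Delta/\varepsilon^2\rfloor$, for a small absolute $c'$. Extra coordinates are left unused. Rescale every loss $\Psi$ below to $\alpha\rho\,\Psi(\cdot/\rho)$, where
$$\alpha=2\varepsilon/c_0,\qquad\rho=\Delta/(3C_0\alpha).$$
For any population loss $P+\sum_{e\in E_\tau}c_eh_e$ with $|c_e|\le1$, Assumption 3 then holds. Gradients are multiplied by $\alpha$, and smoothness constants by $\alpha/\rho=O(\varepsilon^2/\Delta)$. An $\varepsilon$-stationary point corresponds to an unscaled gradient norm of at most $c_0/2$.

**Proof of Theorem 2.** Let $\pi=C\varepsilon^2/\min\{\sigma^2,L\Delta\}$ with $C$ large. By (2), $\pi\le1$. Draw $\tau$ uniformly at random and define the population as follows.

With probability $1-\pi$, a client has loss $P$. With probability $\pi$, it is *informed*. An informed client retains each edge of $E_\tau$ independently with probability $1/2$ and has loss
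$$P+\frac2\pi\sum_{e\text{ retained}}h_e.$$
The population loss is $\Psi_\tau$. After rescaling, the dissimilarity is at most $4\alpha^2C_0^2/\pi\le\sigma^2$. Every client has smoothness at most $(\alpha/\rho)C_0(T+2/\pi)\le L$. Thus Assumptions 1–3 hold.

Suppose $N\le(\log_2M)/(20\pi)$. By Markov's inequality, with probability at least $0.9$ the number $N'$ of informed clients is at most $\frac12\log_2M$. Let $\mathcal U$ be the set of vertices in $V_0\setminus\{v_0\}$ whose incoming edge was retained by no sampled client. Given $N'$, its size is binomial with parameters $M-1$ and $2^{-N'}$.

Reveal to the protocol which clients are informed and all edges that they retain. The restriction of $\tau$ to $\mathcal U\cup\{v_0\}$ is still a uniform bijection onto the unused vertices. The list of the output therefore contains $\tau(v_0)$ with probability at most $J/(|\mathcal U|+1)$. Also
$$\mathbb E\Big[\frac1{|\mathcal U|+1}\,\Big|\,N'\Big]\le\frac{2^{N'}}M.$$
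By part 3 of Lemma 4, the success probability is at most $0.1+J/\sqrt M$. This is below $2/3$ when the constant $c$ in (2) is small. The protocol thus fails for some $\tau$. Any protocol that solves (1) must have $N>(\log_2M)/(20\pi)=\Omega(kT/\pi)$, as claimed. $\square$

**Proof of Theorem 3.** We use a symmetrization in the style of Raz and Wigderson (1992); see also Göös and Rubinstein (2018).

In promise disjointness, $N_0$ players hold subsets $A_1,\dots,A_{N_0}$ of $\{1,\dots,M'\}$. The sets are either pairwise disjoint, or have one common element and are otherwise pairwise disjoint. Distinguishing the two cases with error at most $1/3$ requires $\Omega(M'/N_0^2)$ bits on a shared blackboard (Bar-Yossef et al. 2004). Allowing public coins does not change this bound for constant $N_0$.

Take $N_0=\max\{2,\lceil2C_0/c_0\rceil\}$ and $M'=\lfloor(M-1)/(3J)\rfloor$. Associate the indices $1,\dots,M'$ with disjoint groups of $3J$ vertices in $V_0\setminus\{v_0\}$. The players draw $\tau$ with public coins. Player $j$ forms its loss from $\Psi_\tau$ by deleting the terms of all edges that enter a group indexed by $A_j$. The uniform distribution on these $N_0$ losses satisfies Assumptions 1–3 after rescaling.

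The players simulate the federated protocol by writing its uploads on the blackboard. Each can simulate the server and the client sampling. The simulated protocol is given only the losses, and not $\tau$. At the end, the players test whether the list of its output contains $\tau(v_0)$.

If the sets are disjoint, every edge has population coefficient in $[1-1/N_0,1]$. The unscaled population gradient is then within $C_0/N_0\le c_0/2$ of $\nabla\Psi_\tau$. By Lemma 4, the test passes with probability at least $2/3$.

If the sets have a common element, no loss depends on how $\tau$ permutes the corresponding group together with $v_0$. The test passes with probability at most $J/(3J+1)<1/3$.

The simulation therefore decides promise disjointness, so the protocol uploads $\Omega(M)=2^{\Omega(mL\Delta/\varepsilon^2)}$ bits. $\square$
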